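\documentclass[5p,preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}

\theoremstyle{plain}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Thm}[Prop]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[Prop]{Definition}
\newtheorem{Rem}[Prop]{Remark}
\newtheorem{Ex}[Prop]{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of a corrected operator theorem for funnel control
with infinite-dimensional internal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Funnel control, infinite-dimensional systems, causal operators, BIBO stability.
\end{keyword}

\begin{abstract}
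We revisit a theorem of Berger, Puche and Schwenninger, according to which
certain operators built from well-posed linear systems are bounded-input,
bounded-output stable, causal and locally Lipschitz. We give a short proof in
which the first two properties do the localization needed for the third. The
first two are proved for the whole class. The third is false under the
hypotheses printed in the arXiv version, as a scalar example shows. We prove it
under a condition which the original argument uses tacitly: for some initial
state, the nonlinear observation has a continuously differentiable gain that
vanishes at zero.
\end{abstract}

\end{frontmatter}

%
\section{Introduction}\label{Sec:Intr}
%

We are concerned with the three properties that funnel control requires of the
internal dynamics of a system: {\it bounded-input, bounded-output (BIBO)}
stability, causality and a local Lipschitz condition. They are collected in
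condition~(N4) below.

Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IlchRyan02};
see~\cite{BergIlch25} for a survey. Systems of arbitrary relative degree whose
internal dynamics satisfy~(N4) were treated in~\cite{BergLe18}. Berger, Puche
and Schwenninger~\cite{BergPuch20} introduced a class $\cT_h^{\ell,q}$ of
operators generated by linear partial differential equations (PDEs) with
unbounded control and observation. Their main result,
\cite[Thm.~3.3]{BergPuch20}, asserts~(N4) for every member of this class, and
they applied it to a moving water tank in~\cite{BergPuch22}. Later work deals
with semilinear internal dynamics~\cite{HastWink21,HastHosf23} and with the
characterization of linear BIBO stability~\cite{SchwWier23}. We know of no
second proof of the theorem. All our references to~\cite{BergPuch20} concern
the arXiv version.

The theorem cannot be proved exactly as printed, because its Lipschitz
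assertion is false. The proof in~\cite{BergPuch20} applies a gain bound
$\gamma$ to a trajectory starting at zero and then estimates $\gamma(\rho)$ by
a multiple of~$\rho$. This presupposes that the bound is valid for the zero
initial state and that $\gamma(0)=0$. We record the assumption as~(P5). It holds
whenever $\gamma(0)=0$ in the original definition, and it is automatic for
linear observations.

The purpose of this note is a short proof of the theorem with this one
correction; BIBO stability and causality are obtained without it. The original
proof of the Lipschitz property constructs a reference trajectory and tries to
keep all signals near it. No such construction is needed. By causality the
inputs may be frozen after the time interval of interest, and BIBO stability
then confines the signals to a fixed ball. What remains is a single inequality.

The ingredients are elementary. The splitting into three signals and the way
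the hypothesis on the nonlinear observation is applied come
from~\cite{BergPuch20}. Truncating inputs is a standard device for causal
operators. The closest precedent for our localization is the uniqueness
argument for the water tank in \cite[proof of Thm.~2.1, Step~4]{BergPuch22},
where a BIBO bound confines the arguments of a $\cC^1$ function to compact
sets.

Section~\ref{Sec:FunCon} recalls the role of~(N4) in funnel control.
Section~\ref{Sec:operators} contains the theorem and its proof, which uses no
result of~\cite{BergPuch20}. In Section~\ref{Sec:Sharp} we give the
counterexample and examine how far~(P5) can be weakened.
Section~\ref{Sec:Concl} concludes.

\subsection{Nomenclature and basic concepts}\label{Ssec:Nomencl}

We write $\R_{\ge0}=[0,\infty)$, and $\|f\|_\infty$ for the essential supremum
of $\|f(\cdot)\|$ over the domain of~$f$. Products of spaces carry the sum of
the norms, and $\cL(X;Y)$ is the space of bounded linear operators from $X$
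to~$Y$.

Let $A$ generate a bounded $\cC_0$-semigroup $(T_A(s))_{s\ge0}$ on a real
Hilbert space~$X$. We equip $\cD(A)$ with the graph norm and extend the
semigroup to the extrapolation space $X_{-1}$. Let $B\in\cL(\R^\ell;X_{-1})$
and $C\in\cL(\cD(A);\R^{q_3})$ be such that $(A,B,C)$ is a regular well-posed
system, see~\cite{TucsWeis09,TucsWeis14}. We need only two basic features of
such systems.

First, $B$ is admissible, which means that
\[
  \Phi_s\zeta:=\int_0^s T_A(s-\sigma)B\zeta(\sigma)\,{\rm d}\sigma
\]
defines a bounded operator $\Phi_s:L^2([0,s];\R^\ell)\to X$. Delaying the input
by $b-s$ turns $\Phi_s$ into $\Phi_b$, so
\begin{equation}\label{eq:adm}
  \|\Phi_s\zeta\|_X\le\sqrt b\,\|\Phi_b\|\,\|\zeta\|_\infty,
  \qquad 0\le s\le b.
\end{equation}

Second, for $x^0\in\cD(A)$ the mild solution $x_\zeta$ of
$\dot x=Ax+B\zeta$, $x(0)=x^0$, and its output $Cx_\zeta$ are
\begin{equation}\label{eq:sol}
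\begin{aligned}
  x_\zeta(s)&=T_A(s)x^0+\Phi_s\zeta,\\
  Cx_\zeta&=CT_A(\cdot)x^0+\fh\ast\zeta .
\end{aligned}
\end{equation}
Here $\fh$ is the inverse Laplace transform of the transfer function, and
$\zeta\mapsto\fh\ast\zeta$ is the input-output map, which is linear and causal
on $L^2_{\loc}$. As in~\cite{BergPuch20}, the second formula gives the meaning
of $Cx_\zeta$ when $x_\zeta$ leaves $\cD(A)$. Only the values of $\zeta$ on
$\R_{\ge0}$ enter~\eqref{eq:sol}.

\subsection{System class}\label{Ssec:SysClass}

Let $h\ge0$, $r,m,p,q\in\N$ and $\ell=rm$. The systems
of~\cite{BergLe18,BergPuch20} have the form
\begin{equation}\label{eq:Sys}
\begin{aligned}
  y^{(r)}(t)&=f\big(d(t),\eta(t)\big)+\Gamma\big(d(t),\eta(t)\big)u(t),\\
  \eta&=T(y,\dot y,\ldots,y^{(r-1)}),
\end{aligned}
\end{equation}
with a prescribed history $y^0\in\cC^{r-1}([-h,0];\R^m)$, or prescribed
$y(0),\ldots,y^{(r-1)}(0)$ if $h=0$. We keep the labels of~\cite{BergPuch20}
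for the assumptions:
\begin{itemize}
\item[(N1)] $d\in L^\infty(\R_{\ge0};\R^p)$.
\item[(N2)] $f:\R^p\times\R^q\to\R^m$ is continuous.
\item[(N3)] $\Gamma:\R^p\times\R^q\to\R^{m\times m}$ is continuous, and
$\Gamma+\Gamma^\top$ is positive definite everywhere.
\item[(N4)] $T:\cC([-h,\infty);\R^\ell)\to L^\infty_{\loc}(\R_{\ge0};\R^q)$
has three properties.
\begin{itemize}
\item[a)] For every $R>0$,
\[
  \sup\big\{\|T(\zeta)\|_\infty\ \big|\ \|\zeta\|_\infty\le R\big\}<\infty.
\]
\item[b)] If $\zeta_1=\zeta_2$ on $[-h,t)$, then $T(\zeta_1)=T(\zeta_2)$ almost
everywhere on $[0,t)$.
\item[c)] Every $t\ge0$ and $\xi\in\cC([-h,t];\R^\ell)$ admit $\tau,\delta,c>0$
such that, with $J=[t,t+\tau]$,
\begin{multline}\label{eq:Lip}
  \|(T(\zeta_1)-T(\zeta_2))|_J\|_\infty\\
  \le c\,\|(\zeta_1-\zeta_2)|_J\|_\infty
\end{multline}
for all continuous extensions $\zeta_1,\zeta_2$ of $\xi$ with
$\|\zeta_i(s)-\xi(t)\|<\delta$ for $s\in J$.
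\end{itemize}
\end{itemize}

\subsection{Control objective}

Given $y_{\rm ref}\in W^{r,\infty}(\R_{\ge0};\R^m)$, one seeks a feedback which
keeps all signals bounded and enforces
$\varphi_0(t)\|y(t)-y_{\rm ref}(t)\|<1$ for $t\ge0$. We call
$\varphi\in\cC^j(\R_{\ge0};\R)$ a {\it funnel function of order~$j$} if it is
bounded together with its first $j$ derivatives, is positive on $(0,\infty)$
and satisfies $\liminf_{t\to\infty}\varphi(t)>0$.

%
\section{Funnel control}\label{Sec:FunCon}
%

For $i=0,\ldots,r-1$ let $\varphi_i$ be a funnel function of order $r-i$. The
controller of~\cite{BergLe18} reads
\begin{equation}\label{eq:con}
\begin{aligned}
  e_0&=y-y_{\rm ref}, & e_{i+1}&=\dot e_i+k_ie_i,\\
  k_i&=(1-\varphi_i^2\|e_i\|^2)^{-1}, & u&=-k_{r-1}e_{r-1}.
\end{aligned}
\end{equation}
Solutions are $\cC^{r-1}$ functions with $y^{(r-1)}$ locally absolutely
continuous for $t\ge0$, and the equation is to hold almost everywhere. The
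following result of~\cite{BergLe18}, under the hypotheses given in
\cite[Thm.~2.1]{BergPuch20}, explains the interest in~(N4). It plays no part in
our proofs.

\begin{Thm}\label{Thm:FunCon}
Assume (N1)--(N4) and $\varphi_i(0)\|e_i(0)\|<1$ for $i=0,\ldots,r-1$. Then the
closed loop \eqref{eq:Sys},~\eqref{eq:con} has a solution, and each solution
extends to $[-h,\infty)$. Along such a global solution $u$, all $k_i$ and
$y,\ldots,y^{(r-1)}$ are bounded, and $\varphi_i(t)\|e_i(t)\|<1$ for all $i$
and $t\ge0$.
\end{Thm}

Property~c) cannot simply be omitted from this theorem.

\begin{Ex}\label{Ex:relay}
Put $S(x)=-1$ for $x\ge0$ and $S(x)=1$ for $x<0$, and consider
\[
  \dot y=S(x)+u,\qquad \dot x=y,\qquad x(0)=y(0)=0,
\]
with $y_{\rm ref}=0$. The operator $T(y)=S(x)$ satisfies (N4)~a) and~b).
Suppose that the closed loop has a solution. Near $t=0$ we have $k_0>0$, and
$V=\frac12y^2+|x|$ is absolutely continuous. At almost every time with $x=0$ we
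have $y=\dot x=0$. Hence $\frac{\rm d}{{\rm d}t}|x|=-S(x)y$ and
$\dot V=-k_0y^2\le0$ almost everywhere. Since $V(0)=0$, both $x$ and $y$ vanish
near $t=0$, and the first equation becomes $0=-1$. So there is no solution.
\end{Ex}

%
\section{The operator class and the main result}\label{Sec:operators}
%

We begin with the class of \cite[Def.~3.1]{BergPuch20}. Its members feed three
signals into a static nonlinearity.

\begin{Def}\label{Def:opT}
For $h\ge0$ and $\ell,q\in\N$, an operator
$T:\cC([-h,\infty);\R^\ell)\to L^\infty_{\loc}(\R_{\ge0};\R^q)$ belongs to
$\cT_h^{\ell,q}$ if
\[
  T(\zeta)=F\circ Z_\zeta,\qquad
  Z_\zeta:=\big(\tilde T(\zeta),\,S(x_\zeta),\,Cx_\zeta\big),
\]
where $x_\zeta$ and $Cx_\zeta$ are given by~\eqref{eq:sol} for a fixed
$x^0\in\cD(A)$, and the following hold.
\begin{itemize}
\item[(P1)] $(A,B,C)$ is as in Section~\ref{Ssec:Nomencl}, and there is
$\kappa>0$ with $\|\fh\ast\zeta\|_\infty\le\kappa\|\zeta\|_\infty$ for all
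bounded~$\zeta$.
\item[(P2)] $F\in\cC^1(\R^{q_1}\times\R^{q_2}\times\R^{q_3};\R^q)$.
\item[(P3)] $\tilde T$ is an operator with values in
$L^\infty_{\loc}(\R_{\ge0};\R^{q_1})$ which satisfies~(N4).
\item[(P4)] $S:X\to\R^{q_2}$ is a map for which every ball in $X$ admits $L>0$
with
\begin{equation}\label{eq:S}
  \|S(x_1)-S(x_2)\|\le L\,\|S(x_1-x_2)\|
\end{equation}
for $x_1,x_2$ in that ball. Moreover, for some $\gamma\in\cC^1(\R_{\ge0};\R)$,
all $\zeta$ and all $s\ge0$,
\[
  \|S(x_\zeta(s))\|\le\gamma\big(\|\zeta|_{[-h,s]}\|_\infty\big).
\]
\end{itemize}
\end{Def}

For the Lipschitz property we need the assumption announced in
Section~\ref{Sec:Intr}.
\begin{itemize}
\item[(P5)] There are $\bar x\in X$ and $\gamma_0\in\cC^1(\R_{\ge0};\R)$ with
$\gamma_0(0)=0$ such that, for all $\zeta$ and all $s\ge0$,
\[
  \|S(T_A(s)\bar x+\Phi_s\zeta)\|
  \le\gamma_0\big(\|\zeta|_{[-h,s]}\|_\infty\big).
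\]
\end{itemize}

\begin{Rem}\label{Rem:P5}\
\begin{enumerate}
\item If $\gamma(0)=0$ in~(P4), then (P5) holds with $\bar x=x^0$ and
$\gamma_0=\gamma$.
\item The original proof bounds $\|S(\Phi_s(\zeta_1-\zeta_2))\|$ by
$\gamma(\rho)$, where $\rho=\|(\zeta_1-\zeta_2)|_{[-h,s]}\|_\infty$, and then
$\gamma(\rho)$ by $\rho\sup_{[0,2\delta]}|\gamma'|$. Thus it relies on~(P5)
with $\bar x=0$ and $\gamma_0=\gamma$.
\item For linear $S$, (P4) implies~(P5). Indeed, subtracting the response to
the zero input gives $\|S\Phi_s\zeta\|\le\gamma(1)+\gamma(0)$ whenever
$\|\zeta|_{[-h,s]}\|_\infty=1$. By scaling we may take $\bar x=0$ and
$\gamma_0(\rho)=(\gamma(1)+\gamma(0))\rho$.
\end{enumerate}
\end{Rem}

We can now state and prove the main result.

\begin{Thm}\label{mainthm}
Every $T\in\cT_h^{\ell,q}$ satisfies (N4)~a) and~b). If (P5) holds, in
particular if $\gamma(0)=0$ or $S$ is linear, then $T$ also satisfies (N4)~c).
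\end{Thm}

\begin{proof}
\emph{Step 1}: We prove a) and~b). Each component of $\zeta\mapsto Z_\zeta$ is
causal and is bounded on bounded sets of inputs. This follows from (P3), (P4),
(P1) and~\eqref{eq:sol}, since
\[
  CT_A(s)x^0=C(I-A)^{-1}\,T_A(s)\,(I-A)x^0
\]
is bounded in~$s$. Composition with the continuous map $F$ preserves both
properties.

\emph{Step 2}: We compare two bounded inputs. Fix $R,b>0$. For
$\|\zeta\|_\infty\le R$ and almost all $s\in[0,b]$, the values $Z_\zeta(s)$ and
$x_\zeta(s)$ lie in two fixed balls, by Step~1 and~\eqref{eq:adm}. Let
$\Lambda>0$ be a Lipschitz constant of $F$ on the first ball, and let $L$ be
the constant in~\eqref{eq:S} for the second. If $\|\zeta_i\|_\infty\le R$ and
$v=\zeta_1-\zeta_2$, then $x^0$ cancels in~\eqref{eq:sol}, and for almost all
$s\in[0,b]$
\begin{multline}\label{eq:key}
  \|T(\zeta_1)(s)-T(\zeta_2)(s)\|\\
  \le\Lambda\Big(\|\tilde T(\zeta_1)(s)-\tilde T(\zeta_2)(s)\|\\
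  +L\|S(\Phi_sv)\|+\kappa\|v\|_\infty\Big).
\end{multline}

\emph{Step 3}: We prove~c). Given $t$ and $\xi$, take the constants
$\tau,\delta,\tilde c$ which c) provides for~$\tilde T$, and let
$\zeta_1,\zeta_2$ be as in~c). By~b), neither side of~\eqref{eq:Lip} changes if
we freeze the $\zeta_i$ at time $t+\tau$, that is, make them constant from then
on. Then $\|v\|_\infty=\|v|_J\|_\infty\le2\delta$, and~\eqref{eq:key} applies
with $R=\|\xi\|_\infty+\delta$ and $b=t+\tau$. Almost everywhere on $J$, the
first term in its bracket is at most $\tilde c\|v\|_\infty$.

For the second term, (P5) with $\zeta=0$ gives $S(T_A(s)\bar x)=0$.
By~\eqref{eq:S}, adding a zero of $S$ to the argument does not change the value
of~$S$. Hence
\[
  \|S(\Phi_sv)\|=\|S(T_A(s)\bar x+\Phi_sv)\|\le K\|v\|_\infty,
\]
where $K=\max_{[0,2\delta]}|\gamma_0'|$. So~\eqref{eq:Lip} holds with
$c=\Lambda(\tilde c+LK+\kappa)$.
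\end{proof}

\begin{Rem}\
\begin{enumerate}
\item The proof in~\cite{BergPuch20} introduces an auxiliary input and its mild
solution, and estimates the distance of the states from that solution. It then
localizes $F$ in a ball centred at the value of the three auxiliary signals at
time~$t$, with a radius assembled from the three Lipschitz constants. All of
this is replaced by the two fixed balls of Step~2. A technical obstacle
disappears as well: the signals are merely in $L^\infty_{\loc}$, so they need
not have a value at~$t$, or stay close to one.
\item The argument gives slightly more than stated. Inequality~\eqref{eq:key}
requires neither a common history nor closeness of the inputs, and $T$ inherits
$\tau$ and $\delta$ from~$\tilde T$. It suffices that $F$ be Lipschitz on
bounded sets.
\item A different correction is to replace \eqref{eq:S} and~(P5) by Lipschitz
continuity of $S$ on bounded sets. The same proof applies: the second term
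in~\eqref{eq:key} becomes $L\|\Phi_sv\|_X$, which is estimated
by~\eqref{eq:adm}.
\end{enumerate}
\end{Rem}

By Theorem~\ref{mainthm}, any $T\in\cT_h^{rm,q}$ satisfying~(P5) may be used in
Theorem~\ref{Thm:FunCon}. The applications in~\cite{BergPuch20} (the transport
equation and the Byrnes-Isidori form) and in~\cite{BergPuch22} are written in
terms of $\tilde T$ and $C$ alone. There one may take $S=0$, so the correction
does not affect them.

%
\section{Sharpness of the additional hypothesis}\label{Sec:Sharp}
%

The following example refutes the printed statement of
\cite[Thm.~3.3]{BergPuch20}, even for continuous $S$ with $S(0)=0$.

\begin{Ex}\label{Ex:sqrt}
Let $h=0$, $X=\R$, $A=-1$, $B=1$, $C=0$, $x^0=0$, $\tilde T=0$,
$F(z_1,z_2,z_3)=z_2$ and $S(x)=\sqrt{|x|}$. Then (P1)--(P3) hold,
and~\eqref{eq:S} holds with $L=1$. Since
$|x_\zeta(s)|\le\|\zeta|_{[0,s]}\|_\infty$, we may take $\gamma(\rho)=1+\rho$.
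Thus $T\in\cT_0^{1,1}$.

Apply c) at $t=0$, $\xi=0$ to $\zeta_1(s)=\varepsilon s$ and $\zeta_2=0$. As
$x_{\zeta_1}(s)=\varepsilon(s-1+e^{-s})$, it would follow that
\[
  \sqrt{\varepsilon(\tau-1+e^{-\tau})}\le c\,\varepsilon\tau
\]
for all small $\varepsilon>0$, which is impossible.
\end{Ex}

The operator of Example~\ref{Ex:relay} also lies in $\cT_0^{1,1}$: take $A=0$,
the relay $S$, $L=2$, $\gamma\equiv1$, and all other data as in
Example~\ref{Ex:sqrt}. So (P1)--(P4) alone do not even guarantee that the
closed loop has a solution.

Inequality~\eqref{eq:key} also shows how much of~(P5) is really needed. A
linear gain for small inputs and short times is enough:
\begin{itemize}
\item[(G)] There are $\varepsilon,K>0$ such that every
$w\in\cC(\R_{\ge0};\R^\ell)$ with $w(0)=0$ and $\|w\|_\infty\le\varepsilon$
satisfies
\[
  \|S(\Phi_sw)\|\le K\|w\|_\infty
  \quad\text{for almost all }s\in[0,\varepsilon].
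\]
\end{itemize}

\begin{Prop}\label{Prop:sharp}
Let $T\in\cT_h^{\ell,q}$. Then (G) implies (N4)~c). The converse holds if
$x^0=0$, $S(0)=0$ and $F(z_1,z_2,z_3)=z_2$.
\end{Prop}

\begin{proof}
Assume~(G). In Step~3 above, decrease the constants so that
$\tau\le\varepsilon$ and $2\delta\le\varepsilon$. Inputs frozen at the new time
$t+\tau$ still meet the requirements of~c) for the old constants, so the
estimate for $\tilde T$ persists. Put $w=v(t+\cdot)$. Since $v$ vanishes up to
time~$t$, we have $w(0)=0$, $\|w\|_\infty=\|v\|_\infty\le\varepsilon$ and
$\Phi_sv=\Phi_{s-t}w$ for $s\in J$. Hence (G) bounds the second term
in~\eqref{eq:key} by $LK\|v\|_\infty$ almost everywhere on~$J$, and c) follows.

In the situation of the converse, $T(\zeta)(s)=S(\Phi_s\zeta)$ and $T(0)=0$.
Apply c) with $t=0$, $\xi=0$, $\zeta_2=0$ and $\zeta_1$ the extension of $w$ by
zero. This yields~(G) with $K=c$ and $\varepsilon=\min\{\tau,\delta/2\}$.
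\end{proof}

%
\section{Conclusion}\label{Sec:Concl}
%

Every operator in $\cT_h^{\ell,q}$ is BIBO stable and causal, and these two
properties reduce the local Lipschitz condition to the one
inequality~\eqref{eq:key}. The condition can fail under (P1)--(P4) alone. It
holds under the assumption~(P5) implicit in~\cite{BergPuch20}, and also under
the local condition~(G), which is necessary in the situation described in
Proposition~\ref{Prop:sharp}.

\end{document}
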